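# Confidence Intervals for Extreme Steady-State Quantiles of Max-Plus Queueing Networks in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

Service guarantees for queueing networks are often stated as a $p$-quantile of the steady-state delay, with $p$ very near 1. This paper constructs confidence intervals for such quantiles in stable max-plus linear networks, which include tandem and fork-join networks of single-server stations, with or without blocking. We assume that jobs are i.i.d. and that the inputs of a job are monotone functions of independent uniforms, which the simulation can evaluate. We also assume known bounds on the stability margin and on a moment of some order $\tau>1$. The distributions are otherwise arbitrary, so they may be discrete, light-tailed or heavy-tailed.

The intervals have guaranteed finite-sample coverage and locate the tail probability $1-p$ to relative accuracy $\epsilon$. For fixed $\tau$, their cost in real arithmetic is polynomial in $\ln(1/(1-p))$, $1/\epsilon$, the size of the network, and the ratio of the moment bound to the margin. The key step is a random-deletion argument showing that the infinite past can be replaced by a short one. We also prove that nearly logarithmic cost is necessary for the single-server queue, and that the two-server queue requires a power of $1/(1-p)$.

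Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Queueing theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Heavy tails, max-plus algebra, quantile, rare event, splitting, steady state, variance reduction

## 1. INTRODUCTION

Let $X$ have cumulative distribution function (CDF) $F$ and tail $G=1-F$, and let $\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\}$ be its $p$-quantile. We consider the case in which $X$ is a steady-state delay. For example, a communication network may promise that only one packet in $10^9$ misses a deadline, and a factory may quote a lead time that almost every order meets. Direct simulation needs on the order of $1/(1-p)$ jobs to see one such violation, so a variance-reduction technique (VRT) is required.

Chu and Nakayama [2012] develop confidence intervals for a quantile estimated with a VRT, and Nakayama [2014] gives alternatives based on sectioning. These intervals are valid as the sample size grows with $p$ fixed, and the user must supply a good VRT. In the experiments of Chu and Nakayama on a stochastic activity network (SAN), coverage departs from the nominal level as $p$ approaches 1. They also leave infinite-horizon problems for future work. We treat the two difficulties together and ask how much computation a valid, tight interval for an extreme steady-state quantile requires.

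Provably efficient VRTs are known for particular queueing models. Siegmund [1976] covers the light-tailed single-server queue. Glasserman and Kou [1995] show that a natural analogue can fail for two queues in tandem. Dupuis et al. [2007], Dean and Dupuis [2009] and Blanchet et al. [2011] overcome this for overflow probabilities in Markovian networks. For heavy tails, Asmussen and Kroese [2006] handle the M/G/1 queue through the Pollaczek-Khinchine formula, and Blanchet and Glynn [2008] handle the GI/G/1 queue. Chen et al. [2019] treat regularly varying inputs over a finite horizon. The last two methods generate the sample path, whose length grows like a power of $1/(1-p)$ for Pareto inputs. Baccelli et al. [2004] find the tail asymptotics of max-plus networks with subexponential service times, but these carry no error bound at a given $p$. Each of these results is tied to a class of tails.

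A separate literature studies finite networks. Li and Shi [2014] approximate the distribution of a sum, and Ando [2019] treats SANs of bounded treewidth. Feng and Guo [2024], building on Arenas et al. [2021], approximate two-terminal reliability in acyclic graphs, and Feng et al. [2026] do so in general graphs. However, a steady-state delay is the longest path in an infinite network. With Pareto inputs, the part that matters has a size that is a power of $1/(1-p)$, so even a polynomial-time method for every finite SAN would be too slow.

In our paper we give one procedure for all stable max-plus networks with independent inputs having a moment of order above 1. Its cost is polynomial in $\ln(1/(1-p))$ and in the size of the network. It needs no density, no large-deviations analysis and no knowledge of the type of tail. To our knowledge, no such guarantee was available even for two queues in tandem.

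The main idea is that the tail of $X$ barely changes if every sufficiently long path is perturbed by a small multiple of its length. We prove this by deleting a randomly placed window of jobs at each time scale. The deletion preserves the joint distribution of the jobs, yet it almost always increases the weights of long paths. This allows us to replace the distant past by a deterministic drift and a few exceptional jobs. We then apply splitting to the resulting short model.

The paper proceeds as follows. Section 2 reviews max-plus recursions. Section 3 states the assumptions and main theorems, and Section 4 applies them to queueing networks. Sections 5 and 6 develop the two parts of the procedure. Section 7 gives lower bounds, and Section 8 concludes. All proofs are in the appendix.

## 2. REVIEW OF MAX-PLUS RECURSIONS

For matrices with entries in $\mathbb R\cup\{-\infty\}$, define $(A\otimes A')(i,j)=\max_k[A(i,k)+A'(k,j)]$; see Baccelli et al. [1992]. The identity matrix has 0 on the diagonal and $-\infty$ elsewhere. Write $\max A$ for the largest entry of $A$, and $\|A\|$ for the largest absolute value of a real entry.

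Let $M_1,M_2,\ldots$ be independent and identically distributed (i.i.d.) $m\times m$ matrices, which we call *jobs*. Consider the column vectors

$$W_0=0,\qquad W_k=(M_k\otimes W_{k-1})^+, \tag{1}$$

where the positive part is taken coordinatewise. The output is $C\otimes W_k$, where $C$ is a random row vector independent of the jobs.

Let $P_t=M_1\otimes\cdots\otimes M_t$, with $P_0$ the identity. More generally, let $P_I$ be the ordered product over an interval $I$ of indices. Expanding (1) and reversing the order of the jobs, as in Loynes [1962], shows that $W_k$ is distributed as $\max_{t\le k}P_t\otimes 0$. The steady-state output is therefore

$$X=\sup_{t\ge0}Y_t,\qquad Y_t=\max(C\otimes P_t). \tag{2}$$

Here $t$ counts jobs backward in time, and $Y_t$ is the largest weight of a path through the last $t$ jobs.

For $m=1$ and $C=0$, with $M_t$ a service time minus an interarrival time, $X$ is the waiting time in the GI/G/1 queue. If service times are Pareto with index $a>1$, then $\xi_p$ has order $(1-p)^{-1/(a-1)}$. The job responsible for a delay above $\xi_p$ typically has an index of that same order [Asmussen and Klüppelberg 1996]. Thus we cannot simply truncate (2) at a polylogarithmic horizon.

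## 3. CONFIDENCE INTERVALS FOR STEADY-STATE QUANTILES

We now give a general framework. The first assumption describes how a job is generated.

**ASSUMPTION A1.** *A job has the form $M=A_1(U_1)\otimes\cdots\otimes A_r(U_r)$, where $U_1,\ldots,U_r$ are independent uniforms on $(0,1)$. Each entry of each $m\times m$ factor $A_l(\cdot)$ is either identically $-\infty$ or a real nondecreasing function. The diagonal entries of $M$ are real. The vector $C$ is a fixed row of a matrix of the same form, with its own factors.*

Typically a factor applies one service time or one interarrival time, generated by inversion. Define the size of a job as $V=\sum_l\|A_l(U_l)\|$, so that $\|M\|\le V$.

**ASSUMPTION A2.** *$E[V^\tau]\le\sigma^\tau$ for known constants $\tau\in(1,2]$ and $\sigma<\infty$.*

This allows infinite variance, in which case $X$ may have infinite mean.

The positions of the real entries of $M$ are deterministic. They define a directed graph with a loop at every vertex. Write $i\leadsto j$ if $j$ can be reached from $i$. For $t\ge m$, the entry $P_t(i,j)$ is real exactly when $i\leadsto j$. For each communicating class $\mathcal K$, set

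$$Z_t^{\mathcal K}=\max_{i,j\in\mathcal K}P_t(i,j),\qquad \lambda_{\mathcal K}=\lim_{t\to\infty}E[Z_t^{\mathcal K}]/t .$$

The limit exists by subadditivity, and $|\lambda_{\mathcal K}|\le\sigma$.

**ASSUMPTION A3.** *There is a known $\gamma>0$ such that $\lambda_{\mathcal K}\le-\gamma$ for every class $\mathcal K$.*

This is the usual stability condition with a margin, and it implies that $X$ is finite. The values $\lambda_{\mathcal K}$ need not be known.

We measure cost by counting real arithmetic operations, comparisons, exponentials, logarithms, uniform draws, and evaluations of a factor at a chosen point.

**THEOREM 3.1.** *Suppose Assumptions A1–A3 hold, and let $q,\alpha\in(0,1/2]$ and $\epsilon\in(0,1/10]$. The procedure in Section 6 returns a nonincreasing step function $\tilde G$ such that, with probability at least $1-\alpha$,*

$$|\tilde G(x)-G(x)|\le\epsilon\,(G(x)+q)\quad\text{for all }x\in\mathbb R. \tag{3}$$

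*For a constant $c$ depending only on $\tau$, its cost is at most*

$$\left(\frac{m\,r\,\sigma\ln(1/q)}{\gamma\,\epsilon}\right)^{c}\ln(1/\alpha).$$

Inverting $\tilde F=1-\tilde G$ gives the confidence intervals.

**THEOREM 3.2.** *Under the conditions of Theorem 3.1, define*

$$I_p=\Big[\tilde F^{-1}\big(p-2\epsilon(1-p)\big),\ \tilde F^{-1}\big(p+2\epsilon(1-p)\big)\Big].$$

*With probability at least $1-\alpha$, simultaneously for all $p\in[1/2,1-q]$,*

$$\xi_p\in I_p\subseteq\big[\xi_{p-5\epsilon(1-p)},\ \xi_{p+5\epsilon(1-p)}\big].$$

Both the coverage and the width statements hold in finite samples, even if $F$ has atoms or gaps. For comparison, an order-statistic interval of this accuracy uses on the order of $1/(\epsilon^2(1-p))$ independent steady-state observations.

## 4. FORK-JOIN NETWORKS AND BLOCKING

Suppose a stream of jobs passes through a SAN with $d$ activities, each performed by its own first-come-first-served server. Job $k\ge1$ arrives at time $a_k$ and needs time $S_k(i)\ge0$ at activity $i$. Let $S_k(0)=a_{k+1}-a_k\ge0$. The completion times satisfy

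$$D_k(i)=S_k(i)+\max\Big\{a_k,\ D_{k-1}(i),\ \max_{(j,b)\in\mathcal E_i}D_{k-b}(j)\Big\}, \tag{4}$$

with $D_k(i)=-\infty$ for $k\le0$.

A pair $(j,0)\in\mathcal E_i$, for which we require $j<i$, is a precedence constraint within a job. A pair $(j,b)$ with $1\le b\le\bar b$ makes activity $i$ wait until an earlier job has cleared activity $j$. Such pairs model finite buffers with blocking before service, and window flow control. Let $X$ have the limiting distribution of the sojourn time $D_k(d)-a_k$.

**THEOREM 4.1.** *Suppose the $S_k(i)$ are independent, and that $S_k(i)$ has CDF $F_i$ with a finite moment of order $\tau\in(1,2]$. Then $X$ has the form (2), and Assumption A1 holds with $m=d(\bar b+1)$, $r=d+2$ and $V=\sum_{i=0}^dS(i)$. Evaluating a factor requires at most one evaluation of an inverse $F_i^{-1}$. If there is no blocking ($\bar b=0$), the inequality in Assumption A3 is equivalent to $E[S(0)]\ge\gamma+\max_{i\ge1}E[S(i)]$.*

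With blocking, Assumption A3 says that the mean interarrival time exceeds the cycle time of the saturated network by at least $\gamma$. Different stations may have entirely different kinds of tails.

## 5. COMPRESSING THE HORIZON

Rescale time so that $\gamma=1$, which forces $\sigma\ge1$. Set $\omega=\epsilon q$ and $\theta=(1+1/\tau)/2<1$. Let $L$ be the smallest positive integer satisfying

$$\frac{64m^2\sigma\,2^{-(1-\theta)L}}{1-2^{\theta-1}}\le\omega,\qquad L2^{-L}\le\omega. \tag{5}$$

Define

$$H=\left\lceil\frac{L^2+1}{\epsilon}\right\rceil,\quad \delta=\frac1{8H},\quad B=\left\lceil\frac{12\sigma L}{\delta}\right\rceil,\quad \rho=\frac{\delta}{6(B+L)}.$$

Finally, choose a multiple $n$ of $2HB$ such that, for all $T\ge n$,

$$66m^2\sigma\Big(\frac{T}{2H}\Big)^{\theta-1}\le\frac1H,\qquad 128m^2\sigma T^{\theta-1}\le\rho, \tag{6}$$

$$\rho T^{1-1/\tau}\ge40r^2\sigma\ln\frac{2m^2T^2L}{\omega},\qquad \frac{2L^3mB}{T}\le\epsilon. \tag{7}$$

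For fixed $\tau$ we have $L=O(\ln(m\sigma/\omega))$. Since $\ln T\le T^{1-\theta}/(1-\theta)$ and $1-1/\tau=2(1-\theta)$, we can take $n$ polynomial in $m$, $r$, $\sigma$, $1/\epsilon$ and $\ln(1/q)$.

Let $T_s=2^sn$. For $0\le s<L$, *scale* $s$ consists of the jobs $T_s<t\le2T_s$. Define two perturbed versions of $X$ by

$$X^\pm=\max\Big\{\max_{0\le t\le n}Y_t,\ \max_{0\le s<L}\ \max_{T_s<t\le2T_s}(Y_t\pm\delta T_s)\Big\}. \tag{8}$$

The perturbations can be exponentially large in $L$, and $F$ need not be continuous. Nevertheless, the two versions have nearly the same tail.

**THEOREM 5.1.** *Under Assumptions A1–A3, for every $x$,*

$$P\{X^->x\}\le G(x)\le P\{X^+>x\}+\omega \tag{9}$$

*and*

$$P\{X^->x\}\ge(1-\epsilon)\big(P\{X^+>x\}-\omega\big). \tag{10}$$

It is therefore enough to reproduce $Y_t$ to within $\delta T_s$ on scale $s$, which a fluid approximation can do for most jobs. Define the drift matrix

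$$\Gamma(i,j)=\max\{\lambda_{\mathcal K}:i\leadsto\mathcal K\leadsto j\},$$

with $\Gamma(i,j)=-\infty$ if $j$ cannot be reached from $i$. Define $\hat\Gamma$ in the same way from approximations $\hat\lambda_{\mathcal K}$. For $g\ge0$, the matrix $g\hat\Gamma$ has its real entries multiplied by $g$ and its other entries left at $-\infty$. In particular, $0\hat\Gamma$ allows free movement from $i$ to $j$ whenever $i\leadsto j$.

Call a job in scale $s$ *marked* if one of its uniforms lies outside $[\pi_s,1-\pi_s]$, where $\pi_s=1/(2rT_s)$. The expected number of marked jobs in a scale is at most 1. Divide scale $s$ into $B$ *blocks* of length $T_s/B$.

The *compressed model* starts from the row vector $y=C\otimes P_n$ and processes the blocks in order. For a block in scale $s$, it does the following.

1. Replace $y$ by $y\otimes(T_s/B)\hat\Gamma$.
2. For each marked job $t$ in the block, in order and up to a maximum of $L$ jobs, replace $y$ by $y\otimes M_t$, record $Y_t^*=\max y$, and then replace $y$ by $y\otimes0\hat\Gamma$.

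Let $X^*$ be the largest of $Y_0,\ldots,Y_n$ and the recorded values.

**THEOREM 5.2.** *Suppose Assumptions A1–A3 hold, and fix numbers with $|\hat\lambda_{\mathcal K}-\lambda_{\mathcal K}|\le\delta/6$ for all $\mathcal K$. Then for every $x$,*

$$|P\{X^*>x\}-G(x)|\le4\epsilon\,(G(x)+q).$$

Describing a large delay by a fluid drift and a few big jumps is standard in heavy-tailed asymptotics [Baccelli et al. 2004; Chen et al. 2019]. Theorem 5.2 shows that, once the most recent $n$ jobs are kept exactly, such a description has small relative error at all levels down to $q$. No regularity of the tails is needed.

## 6. SPLITTING BY RANKS

It remains to estimate the tail of $X^*$. We say that a *finite model* with $J$ steps and $R$ labels consists of the following.

- A Markov chain $c_0,\ldots,c_J$ on $R$ labels, with $c_0$ fixed and known transition matrices $Q_k$.
- Row vectors $y_k=y_{k-1}\otimes\Phi_k(c_k,U_k)$ of length $m+1$, with $y_0$ fixed. The $U_k$ are i.i.d. uniforms independent of the labels, and each $\Phi_k(c,u)$ is entrywise nondecreasing in $u$.

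Its output is the last coordinate of $y_J$.

The compressed model has this form. The last coordinate stores the running maximum, which a deterministic step updates after $C$ and after each retained job. At the start of a block, the label draws the number of marked jobs, a binomial variable capped at $L$. Then come $L$ slots, with the unused ones acting as the identity.

In a used slot, the label also draws the first index $l$ whose uniform lies outside $[\pi_s,1-\pi_s]$, together with the side on which it lies. Each such pair has probability proportional to $(1-2\pi_s)^{l-1}$. Given the pair, the $r$ inputs are independent and uniform on known intervals, so each is an increasing affine function of a standard uniform. Hence $R=2r(L+1)$ and $J=O(rn+rBL^2)$ suffice. The unmarked jobs beyond $n$ are never generated.

Fix $\eta\in(0,1]$ and a population size $N$, and let $\Lambda=\ln(1+1/\eta)$. Start with one particle at $(c_0,y_0)$ of weight 1. Before step $k$, suppose particle $a$ has label $c^a$, vector $y^a$ and weight $w_a$, and let $\bar w=\sum_aw_a$. If $\bar w=0$, all later weights are 0. Otherwise compute

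$$v_a(i)=\frac1{\bar w}\sum_{b:\ c^b=c^a,\ y^b(i)\ge y^a(i)}w_b,\qquad \zeta_a=\sum_{i=1}^{m+1}\frac1{\eta+v_a(i)},\qquad \bar\zeta=\sum_a\frac{w_a\zeta_a}{\bar w}.$$

Thus a particle scores highly if it ranks near the top in any one coordinate.

Generate $N$ new particles independently as follows. Choose a parent $a$ with probability $w_a\zeta_a/(\bar w\bar\zeta)$, a label $c$ uniformly, and $u\in(0,1)$ with density $1/(\Lambda(\eta+1-u))$. The new particle is $(c,\,y^a\otimes\Phi_k(c,u))$, and its weight is

$$\frac{\bar\zeta R\Lambda}{N}\cdot\frac{\bar w\,(\eta+1-u)\,Q_k(c^a,c)}{\zeta_a}. \tag{11}$$

After step $J$, let $\hat G(x)$ be the total weight of the particles whose output exceeds $x$.

**THEOREM 6.1.** *Consider any finite model, let $G^*$ be the tail of its output, and set $\chi=5(m+1)R^2\Lambda^2$. For every $x$,*

$$E[\hat G(x)]=G^*(x),\qquad \mathrm{Var}[\hat G(x)]\le\big(e^{\chi J/N}-1\big)\big(G^*(x)+3\eta\big)^2 .$$

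Weighted particle estimators of rare events are well established [Del Moral and Garnier 2005; Chan and Lai 2011]. Our scores are bounds on sensitivities in the sense of Langberg and Schulman [2010], and weighting by an inverse rank appears in Hesselbo and Stinchcombe [1995]. Feng et al. [2026] also control the reuse of samples through a martingale of predicted answers.

The complete procedure has three steps. In the first two, including the definitions of the parameters in Section 5, we use $\epsilon_0=\epsilon/18$ in place of $\epsilon$.

1. Generate a pilot run of $n$ jobs, and set $\hat\lambda_{\mathcal K}=Z_n^{\mathcal K}/n$.
2. Independently apply the particle method to the compressed model, with $\eta=q/3$ and $N=\lceil16\chi J/\epsilon_0^2\rceil$.
3. Repeat the first two steps independently $k_0$ times, and let $\tilde G$ be the pointwise median of the estimates.

Here $k_0$ is the smallest odd integer at least $8\ln(2k_1/\alpha)$, where $k_1=1+\lfloor\ln(1+1/q)/\ln(1+\epsilon/3)\rfloor$.

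## 7. LOWER BOUNDS

We now consider queues with unit interarrival times and i.i.d. service times. An algorithm may be randomized and adaptive, and it learns about the service distribution by evaluating its inverse CDF. Let $q=1-p$. Call the algorithm *accurate* on a class of queues if, for every member, it returns a point of $[\xi_{p-q/2},\xi_{p+q/2}]$ with probability at least $3/4$. The quantiles here are those of the steady-state waiting time.

Theorem 3.2 with $\epsilon=1/10$ and $\alpha=1/4$ gives an accurate algorithm under Assumptions A1–A3. The next theorem shows that some growth in cost as $p\to1$ is unavoidable.

**THEOREM 7.1.** *Suppose an algorithm is accurate for all single-server queues with $E[S]\le1/2$ and $E[S^2]\le1$. Then its worst-case expected number of evaluations is $\Omega(\ln(1/q)/\ln\ln(1/q))$ as $q\to0$.*

A station with several servers is not max-plus linear, because a job joins the server with the least work. The conclusion of Theorem 3.2 at polylogarithmic cost is then impossible.

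**THEOREM 7.2.** *Suppose an algorithm is accurate for all first-come-first-served two-server queues with $E[S]\le1.8$ and $E[S^2]\le5$. Then its worst-case expected number of evaluations is $\Omega(q^{-1/10})$ as $q\to0$.*

The reason is that one long job can overload the other server, a mechanism analyzed by Foss and Korshunov [2006]. Ordinary jobs then increase the delay, and its peak depends on the exact value of their mean.

## 8. CONCLUDING REMARKS

Under Assumptions A1–A3, a valid and tight confidence interval for an extreme steady-state quantile can be computed at a cost polynomial in $\ln(1/(1-p))$, whatever the shape of the input tails. The cost must grow with $p$, and the guarantee cannot extend to all two-server queues.

These are complexity results. Our parameter choices give a polynomial of high degree, which increases as $\tau\to1$, and we have not tested the procedure numerically. Finding the best degree, and choosing $n$ from the data, are natural next problems. So are dependent arrivals, for which deleting a window no longer preserves the distribution of the jobs.

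## APPENDIX

We use two inequalities for martingale differences $D_1,\ldots,D_t$. For $1\le\tau\le2$, von Bahr and Esseen [1965] show that

$$E\Big|\sum_kD_k\Big|^\tau\le2\sum_kE|D_k|^\tau. \tag{12}$$

If $|D_k|\le a$ and the conditional variances sum to at most $v$ almost surely, Freedman [1975] gives

$$P\Big\{\Big|\sum_kD_k\Big|\ge y\Big\}\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big). \tag{13}$$

As in Section 5, we take $\gamma=1$, so the real entries of $\Gamma$ lie in $[-\sigma,-1]$. Let $V_t$ be the size of job $t$. We begin with a quantitative form of the law of large numbers for max-plus products. Define

$$\Delta_T^+=\max_{0\le t\le T}\ \max_{i\leadsto j}\big[P_t(i,j)-t\Gamma(i,j)\big],\qquad \Delta_T^-=\max_{i\leadsto j}\big[T\Gamma(i,j)-P_T(i,j)\big]^+ .$$

**LEMMA A.1.** *Under Assumptions A1–A3,*

*(i) $E|Z_t^{\mathcal K}-t\lambda_{\mathcal K}|\le6m\sigma t^{1/\tau}$ for all $t\ge0$;*

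*(ii) $E[\Delta_T^+]\le32m^2\sigma T^\theta$ for $T\ge1$, and $E[\Delta_T^-]\le32m^2\sigma T^\theta$ for $T\ge m$.*

PROOF. (i) Let $z_t=E[Z_t^{\mathcal K}]$. A path that starts and ends in $\mathcal K$ stays there, so $z_t$ is subadditive and $z_t\ge t\lambda_{\mathcal K}$. Any two vertices of $\mathcal K$ can be joined in exactly $m$ steps, so $z_{t+m+t'}\ge z_t+z_{t'}-m\sigma$. Iterating and taking a limit gives $(t+m)\lambda_{\mathcal K}\ge z_t-m\sigma$. Hence $|z_t-t\lambda_{\mathcal K}|\le2m\sigma$.

Replacing job $k$ by another of size $V_k'$ changes $Z_t^{\mathcal K}$ by at most $V_k+V_k'$. The differences of its Doob martingale are therefore bounded by $V_k+\sigma$. By (12), $E|Z_t^{\mathcal K}-z_t|\le4\sigma t^{1/\tau}$, which proves (i).

(ii) Let $h=\lceil\sqrt T\rceil$, and cut the first $h^2$ jobs into $h$ segments of length $h$. For segment $b$, let $Z^{\mathcal K}_{(b)}$ be its class maximum and let $\Sigma_b$ be the sum of $V_t+\sigma$ over its jobs.

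A path from $i$ to $j$ changes class at most $m-1$ times and ends in at most one incomplete segment. It crosses each of its other segments inside one class $\mathcal K$, and $\lambda_{\mathcal K}\le\Gamma(i,j)$ for that class. Consequently,

$$\Delta_T^+\le\sum_b\sum_{\mathcal K}\big|Z^{\mathcal K}_{(b)}-h\lambda_{\mathcal K}\big|+m\max_b\Sigma_b.$$

We have $E[\max_b\Sigma_b]\le(\sum_bE[\Sigma_b^\tau])^{1/\tau}\le2\sigma h^{1+1/\tau}$. Together with (i) and $h\le2\sqrt T$, this gives $E[\Delta_T^+]\le8m^2\sigma h^{1+1/\tau}\le32m^2\sigma T^\theta$.

If $m\le T<2m$, then $\Delta_T^-\le\sum_{t\le T}V_t$, whose mean is at most $2m\sigma$. If $T\ge2m$, choose for each pair $i\leadsto j$ a class attaining $\Gamma(i,j)$. Follow the best path in that class through the middle $T-2m$ jobs, and use the first and last $m$ jobs to join it to $i$ and $j$. Summing the bound in (i) over the classes gives $E[\Delta_T^-]\le6m^2\sigma T^{1/\tau}+2m\sigma$. ∎

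We also use the following fact. If independent events have probabilities summing to at most 1, then more than $L$ of them occur with probability at most $1/(L+1)!\le2^{-L}$.

**PROOF OF THEOREM 5.1.** Clearly $X^-\le X$. If $\max P_t>0$ for some $t\in(T,2T]$, then $\Delta_{2T}^+>T$. By Lemma A.1, this has probability at most $64m^2\sigma T^{\theta-1}$. Summing over $T=2^jT_L$, $j\ge0$, and using (5), we find that with probability at least $1-\omega$, $Y_t\le Y_0$ for all $t>T_L$. On this event $X\le X^+$, which proves (9). The same bound and the Borel-Cantelli lemma show that $X$ is finite.

We turn to (10). For $0\le s<L$, divide the interval $(T_s/2,T_s]$ into $H$ *windows* of length $h_s=T_s/(2H)$. These $L$ intervals are disjoint, and $h_s\ge m$ by (6). For a window $I$, let $I'$ consist of its first $m$ jobs. Call $I$ *good* if

$$P_{I'}(i,j)\ge P_I(i,j)+h_s/2\quad\text{whenever }i\leadsto j .$$

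For such pairs, $P_{I'}(i,j)\ge-\sum_{t\in I'}V_t$. Also $P_I(i,j)\le-h_s+\Delta$, where $\Delta$ is distributed as $\Delta_{h_s}^+$. Markov's inequality and (6) show that a window is bad with probability at most $66m^2\sigma h_s^{\theta-1}\le1/H$. Hence the event $\mathcal G$ that every interval has at most $L$ bad windows satisfies $P(\mathcal G^c)\le L2^{-L}\le\omega$.

Now choose one window uniformly from each interval, independently of $C$ and the jobs. Delete all but the first $m$ jobs of each chosen window, and renumber the remaining jobs. The new sequence is again i.i.d. and independent of $C$. Let $\check Y_t$ and $\check X^-$ be computed from it, so that $\check X^-$ is distributed as $X^-$.

Condition on $C$ and the original jobs, and suppose that $\mathcal G$ occurs and $X^+>x$. Let $t$ be the first index attaining the maximum that defines $X^+$. With conditional probability at least $1-(L^2+1)/H\ge1-\epsilon$, every chosen window is good and none contains $t$. Suppose this happens, and let $t'\le t$ be the new index of $t$.

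Each chosen window before $t$ has been replaced by an entrywise larger product, so $\check Y_{t'}\ge Y_t$. If $t\le n$, this gives $\check X^->x$. If $t$ is in scale $s$, the window chosen in $(T_s/2,T_s]$ precedes $t$, and so

$$\check Y_{t'}\ge Y_t+h_s/2=Y_t+2\delta T_s.$$

Since $t'\le t$, the amount subtracted at $t'$ in (8) is at most $\delta T_s$. Thus $\check X^-\ge Y_t+\delta T_s>x$ in this case too. Taking expectations gives $P\{X^->x\}\ge(1-\epsilon)P\{X^+>x,\ \mathcal G\}$, which implies (10). ∎

**PROOF OF THEOREM 5.2.** Let $\mathcal G_1$ be the event that every scale has at most $L$ marked jobs. Then $P(\mathcal G_1^c)\le L2^{-L}\le\omega$.

*Step 1: unmarked jobs follow the drift.* Let $\mathcal G_2$ be the event that, for every $s<L$, every interval $I$ of unmarked jobs within a block of scale $s$, and all $i\leadsto j$,

$$P_I(i,j)\le|I|\Gamma(i,j)+\rho T_s, \tag{14}$$

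and, if $|I|\ge m$,

$$P_I(i,j)\ge|I|\Gamma(i,j)-\rho T_s. \tag{15}$$

We show that $P(\mathcal G_2^c)\le\omega$. Fix a nonempty interval $I$ in such a block and a pair for which $P_I(i,j)$ is real. Condition on all jobs in $I$ being unmarked. This event has probability at least $1-1/B\ge1/2$, and the jobs remain independent under it.

By Lemma A.1 and (6), the conditional mean of $P_I(i,j)-|I|\Gamma(i,j)$ is at most $64m^2\sigma T_s^\theta\le\rho T_s/2$. If $|I|\ge m$, it is also at least $-\rho T_s/2$.

If $u\in[\pi_s,1-\pi_s]$, monotonicity of the entries gives $P\{V\ge\|A_l(u)\|\}\ge\pi_s$, so $\|A_l(u)\|\le\sigma\pi_s^{-1/\tau}$. Unmarked jobs therefore have size at most $\beta=2r^2\sigma T_s^{1/\tau}$, and $E[V^2\mid\text{unmarked}]\le2\sigma^\tau\beta^{2-\tau}$.

The Doob martingale of $P_I(i,j)$ now has differences bounded by $2\beta$. Each conditional variance is at most $\frac12E[(V+V')^2]\le4\sigma^\tau\beta^{2-\tau}$, where $V$ and $V'$ are the sizes of independent unmarked jobs. The variances sum to at most $4\beta^2$ because $T_s\sigma^\tau\le\beta^\tau$.

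Apply (13) with $y=\rho T_s/2$, which is at least $\beta$ by (7). The probability that (14) or (15) fails for this interval and pair is at most

$$2\exp\Big(-\frac{\rho T_s}{20\beta}\Big)\le\frac{\omega}{m^2T_s^2L}.$$

A union bound over pairs, intervals and scales proves the claim.

*Step 2: comparison of the paths.* Suppose $\mathcal G_1\cap\mathcal G_2$ occurs. A block of scale $s$ with $\nu$ marked jobs contains $\nu+1$ *runs* of unmarked jobs, some possibly empty. The compressed model replaces the product over a run $I$ by $g_I\hat\Gamma$. Here $g_I=T_s/B$ for the first run of the block and $g_I=0$ for the others. Set

$$e_I=\rho T_s+\sigma\big||I|-g_I\big|+g_I\delta/6 .$$

By (14), $P_I\le g_I\hat\Gamma+e_I$ entrywise, and this holds for empty runs as well. If $|I|\ge m$, then (15) gives $P_I\ge g_I\hat\Gamma-e_I$.

Scale $s$ has at most $B+L$ runs. The sum of $||I|-g_I|$ over a block is 0 if the block has no marked job, and at most $2T_s/B$ otherwise. The sum of $e_I$ over scale $s$ is thus at most

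$$\big[(B+L)\rho+2\sigma L/B+\delta/6\big]T_s\le\delta T_s/2 .$$

Its sum over scales $0,\ldots,s$ is at most $\delta T_s$.

Let $t$ be in scale $s$, and let $t_0\le t$ be the last marked job up to $t$. If there is none, take $t_0=n$ and $Y_n^*=Y_n$. Then $Y_{t_0}$ exceeds $Y_{t_0}^*$ by at most the sum of $e_I$ over the runs before $t_0$. The jobs $t_0+1,\ldots,t$ form runs, the last of which may be cut short. By (14), the product over each of these pieces has all entries at most the corresponding $e_I$. Hence $Y_t\le Y_{t_0}^*+\delta T_s$, and

$$X^-\le X^*\quad\text{on }\mathcal G_1\cap\mathcal G_2. \tag{16}$$

Let $\mathcal G_3$ be the event that every run has at least $m$ jobs. If it also occurs, the lower bounds give $Y_t^*\le Y_t+\delta T_s$ for every marked $t$ in scale $s$. Therefore

$$X^*\le X^+\quad\text{on }\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3. \tag{17}$$

*Step 3: short runs.* Condition on $C$, the first $n$ jobs, and the ordered list of marked jobs in each block, without their positions. This determines both $X^*$ and $\mathcal G_1$.

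In a block of length $\ell$ with $\nu$ marked jobs, the marked positions form a uniformly random $\nu$-subset. The run lengths are then exchangeable, so some run is shorter than $m$ with probability at most $(\nu+1)\nu m/\ell$. Here $\ell\ge n/B\ge m$. On $\mathcal G_1$, summing over the blocks shows that $\mathcal G_3$ fails with conditional probability at most $2L^3mB/n\le\epsilon$. With (17), this gives

$$(1-\epsilon)\big(P\{X^*>x\}-\omega\big)\le P\{X^+>x\}+\omega. \tag{18}$$

*Step 4: conclusion.* By (16), (10) and (9),

$$P\{X^*>x\}\ge P\{X^->x\}-2\omega\ge(1-\epsilon)G(x)-4\omega .$$

By (18), (10) and (9), and because $\epsilon\le1/10$,

$$P\{X^*>x\}\le\omega+\frac{G(x)/(1-\epsilon)+2\omega}{1-\epsilon}\le(1+3\epsilon)G(x)+4\omega .$$

Since $\omega=\epsilon q$, the theorem follows. ∎

**PROOF OF THEOREM 6.1.** Let $\mu_k$ be the weighted particle measure after step $k$. Let $f_k(c,y)$ be the probability that the output exceeds $x$ when the model is in state $(c,y)$ after step $k$. Then

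$$f_{k-1}(c',y)=\sum_cQ_k(c',c)\int_0^1f_k\big(c,\,y\otimes\Phi_k(c,u)\big)\,du. \tag{19}$$

The weight (11) cancels the sampling probabilities. Hence $\mu_k(f_k)$ and $\mu_k(1)$ are martingales, and so is $\Xi_k=\mu_k(f_k)+3\eta\mu_k(1)$. In particular, $\hat G(x)=\mu_J(f_J)$ has mean $G^*(x)$.

We first bound $\bar\zeta$. Fix a label and a coordinate $i$, and list the particles with that label in decreasing order of $y^a(i)$. Then $v_a(i)$ is at least the cumulative normalized weight through particle $a$. The sum of $(w_a/\bar w)/(\eta+v_a(i))$ over these particles is thus at most $\int_0^1dv/(\eta+v)=\Lambda$. It follows that $\bar\zeta\le(m+1)R\Lambda$.

Next fix a parent $a$ and values $c$ and $u$, and let

$$\varphi(y)=Q_k(c^a,c)\,f_k\big(c,\,y\otimes\Phi_k(c,u)\big)\le1 .$$

Max-plus multiplication preserves coordinatewise maxima. So $\varphi$ is nondecreasing, and a union bound gives $\varphi(y^a)\le\sum_i\varphi(y^{a,i})$. Here $y^{a,i}$ agrees with $y^a$ in coordinate $i$ and equals $-\infty$ elsewhere.

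Every particle counted in $v_a(i)$ has label $c^a$ and dominates $y^{a,i}$. Apply (19) to these particles, keeping only the label $c$ and the integral over $(u,1)$. This yields

$$\mu_{k-1}(f_{k-1})\ge\bar w\,v_a(i)\,(1-u)\,\varphi(y^{a,i}).$$

Because $(\eta+v)(\eta+1-u)\le v(1-u)+3\eta$ for $v\le1$, we obtain

$$\bar w\,(\eta+1-u)\,\varphi(y^{a,i})\le\frac{\Xi_{k-1}}{\eta+v_a(i)} .$$

Summing over $i$ gives $\bar w(\eta+1-u)\varphi(y^a)\le\zeta_a\Xi_{k-1}$. By (11), a new particle therefore contributes at most $(\bar\zeta R\Lambda/N)\Xi_{k-1}$ to $\mu_k(f_k)$.

Since $\zeta_a\ge1/2$ and $\eta+1-u\le2$, the weight of a new particle is at most $4(\bar\zeta R\Lambda/N)\bar w$. Its contribution to $\Xi_k$ is thus at most $5(\bar\zeta R\Lambda/N)\Xi_{k-1}\le(\chi/N)\Xi_{k-1}$.

Given the past, both $\Xi_k$ and $\mu_k(f_k)$ are sums of independent nonnegative terms with this bound, and both have mean at most $\Xi_{k-1}$. Their conditional variances are therefore at most $(\chi/N)\Xi_{k-1}^2$. Hence $E[\Xi_k^2]\le(1+\chi/N)^k\Xi_0^2$, and

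$$\mathrm{Var}[\hat G(x)]\le\frac\chi N\sum_{k=0}^{J-1}E[\Xi_k^2]\le\big((1+\chi/N)^J-1\big)\Xi_0^2 .$$

Finally, $\Xi_0=G^*(x)+3\eta$. ∎

**PROOF OF THEOREM 3.1.** By Lemma A.1(i) and (6), the pilot run violates the condition of Theorem 5.2 with probability at most $36m^2\sigma n^{1/\tau-1}/\delta\le1/8$.

Suppose the condition holds, and fix $x$. By Theorem 6.1 and Chebyshev's inequality, $|\hat G(x)-G^*(x)|\le\epsilon_0(G^*(x)+q)$ with probability at least $7/8$. Combining this with Theorem 5.2 shows that, with overall probability at least $3/4$,

$$|\hat G(x)-G(x)|\le6\epsilon_0(G(x)+q)=\epsilon'(G(x)+q),\qquad \epsilon'=\epsilon/3 .$$

By Hoeffding's inequality, the median $\tilde G(x)$ violates this bound with probability at most $e^{-k_0/8}\le\alpha/(2k_1)$.

To make the bound uniform, partition $\mathbb R$ into the intervals

$$\mathcal I_j=\{x:\ q(1+\epsilon')^j\le G(x)+q<q(1+\epsilon')^{j+1}\},\qquad0\le j<k_1 .$$

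Since $\tilde G$ is monotone, the event that $\tilde G+q>q(1+\epsilon')^{j+2}$ somewhere on $\mathcal I_j$ is an increasing union of such events at single points. Its probability is thus at most $\alpha/(2k_1)$. The same holds for the event that $\tilde G+q<(1-\epsilon')q(1+\epsilon')^j$ somewhere on $\mathcal I_j$. Outside these $2k_1$ events,

$$\frac{1-\epsilon'}{1+\epsilon'}\le\frac{\tilde G(x)+q}{G(x)+q}\le(1+\epsilon')^2\quad\text{for all }x,$$

which implies (3).

One particle run takes $O(JNm(m+\ln N))$ operations, apart from computing the binomial and label probabilities. Those probabilities and the pilot run also have polynomial cost. The quantities $J$, $R$ and $N$ are polynomial in $m$, $r$, $\sigma$, $1/\epsilon$ and $\ln(1/q)$. Undoing the rescaling replaces $\sigma$ by $\sigma/\gamma$ and gives the stated bound. ∎

**PROOF OF THEOREM 3.2.** Suppose (3) holds, and let $\bar p=1-p\ge q$. For every $x$,

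$$G(x)\le(1-5\epsilon)\bar p\ \Rightarrow\ \tilde G(x)\le(1-2\epsilon)\bar p\ \Rightarrow\ G(x)\le\bar p,$$

$$G(x)\le\bar p\ \Rightarrow\ \tilde G(x)\le(1+2\epsilon)\bar p\ \Rightarrow\ G(x)\le(1+5\epsilon)\bar p .$$

Taking the infimum of the set of $x$ satisfying each condition gives the result. ∎

**PROOF OF THEOREM 4.1.** At the arrival of job $k$, use the state

$$w(i,b)=(D_{k-1-b}(i)-a_k)^+,\qquad1\le i\le d,\quad0\le b\le\bar b .$$

We update it in three stages.

1. Simultaneously for all $b\ge1$, replace $w(i,b)$ by $\max\{w(i,b),w(i,b-1)\}$. Since $D_k(i)$ is nondecreasing in $k$, the result is $(D_{k-b}(i)-a_k)^+$.
2. For $i=1,\ldots,d$ in order, replace $w(i,0)$ by $S_k(i)+\max\{w(i,0),\ \max_{(j,b)\in\mathcal E_i}w(j,b)\}$. By (4), this equals $D_k(i)-a_k$.
3. Subtract $S_k(0)$ from every coordinate. The positive part is then the state at the next arrival.

These $d+2$ operations are max-plus matrices with real diagonals. They are nondecreasing in their uniforms if we take $S(i)=F_i^{-1}(U)$ for $i\ge1$ and $S(0)=F_0^{-1}(1-U)$. Their norms sum to $\sum_iS(i)$. The vector $C$ is row $(d,0)$ of the product that carries out the first two stages.

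If $\bar b=0$, the graph of $M$ has no cycles other than loops, and $M(i,i)=S(i)-S(0)$. The classes are then singletons, with $\lambda_{\{i\}}=E[S(i)]-E[S(0)]$. ∎

The lower bounds share the following argument.

**LEMMA A.2.** *Suppose a class contains a base queue and $k$ alternatives, and the inverse service CDF of alternative $j$ differs from that of the base only on a set $\mathcal U_j$. Suppose these sets are disjoint. If, for some $x$, $G(x)\le q/2$ for the base and $G(x)>3q/2$ for every alternative, then an accurate algorithm makes at least $k/2$ evaluations in expectation on the base.*

PROOF. The output is at most $x$ with probability at least $3/4$ on the base, and at most $1/4$ on alternative $j$. Runs that use the same random numbers agree until a point of $\mathcal U_j$ is evaluated. On the base, each $\mathcal U_j$ is therefore visited with probability at least $1/2$. ∎

**PROOF OF THEOREM 7.1.** Here $X=\sup_t\sum_{i\le t}(S_i-1)$. The maximal inequality for the reverse martingale of sample means gives $G(0)\le E[S]$. In the other direction,

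$$G(0)\ge P\{S_t>t\text{ for some }t\ge1\}\ge1-\exp\big(-E[(S-1)^+]\big).$$

Let $k$ be the largest integer with $b^k\le1/(7q)$, where $b=12(k+1)$. Then $k$ has order $\ln(1/q)/\ln\ln(1/q)$. Set $v_j=qb^{-j}$ and $s_j=b^{j-1}/(2(k+1))$.

As a function of $v=1-u$, let the base service time be 0 for $v\ge v_0$, be $s_j$ for $v_j\le v<v_{j-1}$ with $1\le j\le k$, and be $s_{k+1}$ for $v<v_k$. Then $E[S]\le\sum_{j=1}^{k+1}s_jv_{j-1}=q/2$.

Alternative $j$ raises the value on $[v_j,v_{j-1})$ to $s_{j+1}$, which preserves monotonicity. Since $s_{j+1}v_{j-1}=6q$ and $s_{j+1}\ge6$, it has $E[(S-1)^+]\ge2q$. Hence $G(0)>3q/2$ for small $q$.

All these queues have $E[S]\le7q$ and $E[S^2]\le7qb^k\le1$, so they are in the class for small $q$. Apply Lemma A.2 with $x=0$. ∎

**PROOF OF THEOREM 7.2.** Let $k=\lfloor q^{-1/10}\rfloor$, $b=k^7$ and $\Delta=b^{2/3}$. For $u>1-b^{-2}$, let the service time be $b$, and call such a job *long*. Divide the rest of $(0,1)$ into $k$ equal cells, and give cell $j$ the value $5/4+(j-1)/(2k)$. This is the base queue. Alternative $j$ raises the value on cell $j$ by $1/(2k)$. All these queues are in the class for large $k$.

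Short service times lie in $[5/4,7/4]$. Their mean $\mu$ equals some $\mu_0$ for the base and $\mu_1=\mu_0+1/(2k^2)$ for every alternative. Define

$$\psi_\mu(t)=\min\{(\mu-1)t,\ (b-(2-\mu)t)/2\}.$$

This function is 1-Lipschitz, and its maximum is $x_\mu=b(1-1/\mu)$, attained at $t=b/\mu$. Note that $x_{\mu_1}-x_{\mu_0}\ge b/(8k^2)$ and $\Delta=o(b/k^2)$. Set $x=x_{\mu_0}+b/(16k^2)$.

Let $w_1\le w_2$ be the workloads seen by an arrival, so that $w_1$ is its waiting time. The next pair is obtained by sorting $(w_1+S-1,\ (w_2-1)^+)$, and this map is monotone [Kiefer and Wolfowitz 1955]. The total $v=w_1+w_2$ and its next value $v'$ satisfy

$$v+S-2\le v'\le\max\{v,2\}+S-2. \tag{20}$$

Numbering the jobs backward, the upper bound gives $v\le2+\sup_{t\ge0}\sum_{i\le t}(S_i-2)$ in steady state.

*The base.* Draw i.i.d. short times $S_i'$ for all jobs, and overwrite those of the long jobs by $b$. Let $\nu(t)$ count the long jobs among the last $t$. Consider the event that

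- $\sum_{i\le t}S_i'\le\mu_0t+\Delta$ for $t\le16b$, and $\sum_{i\le t}S_i'\le15t/8$ for $t>16b$;
- $\nu(16b)\le1$, and $\nu(t)\le t/(8b)$ for $t>16b$.

By Hoeffding's inequality, the first condition fails with probability $o(b^{-2})$. The second fails with probability at most

$$\sum_{j\ge2}P\{\nu(8bj)\ge j\}\le\sum_{j\ge2}(8e/b)^j=O(b^{-2}).$$

On this event, the terms with $t>16b$ in the supremum are nonpositive. So either $v\le2+\Delta$, or there is a long job at some lag $t$ and $v\le2+\Delta+b-(2-\mu_0)t$. In the latter case $w_2\ge b-t$, and

$$w_1\le\min\{v-(b-t),\ v/2\}\le\psi_{\mu_0}(t)+\Delta+2.$$

In both cases $w_1\le x$ for large $k$. Hence $G(x)=O(k^{-14})$, which is at most $q/2$ for small $q$.

*An alternative.* Let $t$ be an integer within $b/(64k^2)$ of $b/\mu_1$. Consider the event that the job at lag $t$ is long, and the $t-1$ later jobs are short with total at least $\mu_1(t-1)-\Delta$. These events are disjoint for different $t$, and each has probability at least $b^{-2}/2$ for large $k$.

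By monotonicity, we may bound $w_1$ from below by assuming that the long job found an empty system. Induction on the recursion shows that, $i$ arrivals later, $w_2\le\max\{b-i,\ w_1+2\}$. The lower bound in (20) gives $v\ge b+\mu_1(t-1)-\Delta-2t$. Therefore

$$w_1\ge\min\{v-(b-t),\ (v-2)/2\}\ge\psi_{\mu_1}(t)-\Delta-2>x$$

for large $k$. There are $\Omega(b/k^2)$ choices of $t$, so $G(x)=\Omega(k^{-9})$, which exceeds $3q/2$ for small $q$. Lemma A.2 completes the proof. ∎

## REFERENCES

ANDO, E. 2019. The distribution function of the longest path length in constant treewidth DAGs with random edge length. arXiv:1910.09791.

ARENAS, M., CROQUEVIELLE, L. A., JAYARAM, R., AND RIVEROS, C. 2021. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM 68*.

ASMUSSEN, S. AND KLÜPPELBERG, C. 1996. Large deviations results for subexponential tails, with applications to insurance risk. *Stochastic Processes and their Applications 64*, 103–125.

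ASMUSSEN, S. AND KROESE, D. P. 2006. Improved algorithms for rare event simulation with heavy tails. *Advances in Applied Probability 38*, 545–558.

BACCELLI, F., COHEN, G., OLSDER, G. J., AND QUADRAT, J.-P. 1992. *Synchronization and Linearity*. Wiley, Chichester.

BACCELLI, F., LELARGE, M., AND FOSS, S. 2004. Asymptotics of subexponential max plus networks: The stochastic event graph case. *Queueing Systems 46*, 75–96.

BLANCHET, J. AND GLYNN, P. 2008. Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Annals of Applied Probability 18*, 1351–1378.

BLANCHET, J., LEDER, K., AND SHI, Y. 2011. Analysis of a splitting estimator for rare event probabilities in Jackson networks. *Stochastic Systems 1*, 306–339.

CHAN, H. P. AND LAI, T. L. 2011. A sequential Monte Carlo approach to computing tail probabilities in stochastic models. *Annals of Applied Probability 21*, 2315–2342.

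CHEN, B., BLANCHET, J., RHEE, C.-H., AND ZWART, B. 2019. Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes. *Mathematics of Operations Research 44*, 919–942.

CHU, F. AND NAKAYAMA, M. K. 2012. Confidence intervals for quantiles when applying variance-reduction techniques. *ACM Transactions on Modeling and Computer Simulation 22*.

DEAN, T. AND DUPUIS, P. 2009. Splitting for rare event simulation: A large deviation approach to design and analysis. *Stochastic Processes and their Applications 119*, 562–587.

DEL MORAL, P. AND GARNIER, J. 2005. Genealogical particle analysis of rare events. *Annals of Applied Probability 15*, 2496–2534.

DUPUIS, P., SEZER, A. D., AND WANG, H. 2007. Dynamic importance sampling for queueing networks. *Annals of Applied Probability 17*, 1306–1346.

FENG, W., FU, Y., AND GUO, H. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

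FENG, W. AND GUO, H. 2024. An FPRAS for two terminal reliability in directed acyclic graphs. In *Proceedings of ICALP 2024*. arXiv:2310.00938.

FOSS, S. AND KORSHUNOV, D. 2006. Heavy tails in multi-server queue. *Queueing Systems 52*, 31–48.

FREEDMAN, D. A. 1975. On tail probabilities for martingales. *Annals of Probability 3*, 100–118.

GLASSERMAN, P. AND KOU, S.-G. 1995. Analysis of an importance sampling estimator for tandem queues. *ACM Transactions on Modeling and Computer Simulation 5*, 22–42.

HESSELBO, B. AND STINCHCOMBE, R. B. 1995. Monte Carlo simulation and global optimization without parameters. *Physical Review Letters 74*, 2151–2155.

KIEFER, J. AND WOLFOWITZ, J. 1955. On the theory of queues with many servers. *Transactions of the American Mathematical Society 78*, 1–18.

LANGBERG, M. AND SCHULMAN, L. J. 2010. Universal ε-approximators for integrals. In *Proceedings of SODA 2010*. 598–607.

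LI, J. AND SHI, T. 2014. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Operations Research Letters 42*, 197–202.

LOYNES, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society 58*, 497–520.

NAKAYAMA, M. K. 2014. Confidence intervals for quantiles using sectioning when applying variance-reduction techniques. *ACM Transactions on Modeling and Computer Simulation 24*.

SIEGMUND, D. 1976. Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics 4*, 673–684.

VON BAHR, B. AND ESSEEN, C.-G. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics 36*, 299–303.
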